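# Minimax Rates for Karcher Means of Random Low-Rank PSD Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample guarantees for Karcher means of positive semi-definite matrices usually rest on a flat geometry, or on eigenvalue lower bounds that exclude low-rank data. This paper studies the Bures–Wasserstein Karcher mean of $M$ i.i.d. matrices of rank at most $K$ and trace at most one, with no other assumption on their distribution or dimension. For all $K\le M^{1/4}$, we show that the minimax excess risk is of order $(K/M)^{2/3}$, up to a factor $K^{o(1)}$ that does not depend on $M$. In particular, it is exactly of order $M^{-2/3}$ at every fixed rank. The upper bound is attained by adding one multiple of the identity to the sample. At fixed rank, every unmodified sample Karcher mean is also optimal up to logarithms. The lower bound uses a multiscale version of Behrend's sphere construction.

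## 1 Introduction

Low-rank positive semi-definite (PSD) matrices represent truncated covariance matrices, Gram matrices of landmark configurations and nearly pure quantum states. They are often summarized by a Karcher mean, which minimizes the average squared distance to the data in a chosen metric.

Chen, Li and Sun (2023) gave a non-asymptotic analysis of such a mean for matrices of rank $K$. They use the flat log-Cholesky geometry of Neuman, Xie and Sun (2021), which requires $K$ prescribed columns of every observation to be linearly independent. Their observations are perturbations of one signal matrix. They also point out the difficulty of statistical modeling in the curved geometries of PSD matrices. The most widely studied of these geometries that admits singular matrices is given by the Bures–Wasserstein, or Procrustes, distance $d$.

We show that in this geometry no model is needed, because low rank alone determines the worst-case rate. Let $\mathbb B(p,K)$ be the set of $p\times p$ PSD matrices of rank at most $K$ and trace at most one. Let $B_1,\dots,B_M$ be independent draws from an arbitrary law $P$ on $\mathbb B(p,K)$. The excess risk of a PSD matrix $A$ and the minimax risk are
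$$
\mathcal E_P(A)=\mathbb E\,d^2(A,B)-\min_{A'\succeq0}\mathbb E\,d^2(A',B),\qquad
\mathcal R(K,M)=\sup_{p}\ \inf_{\hat A}\ \sup_{P}\ \mathbb E\,\mathcal E_P(\hat A).
$$
Our main result is that, for $1\le K\le M^{1/4}$,
$$
c\,e^{-C\sqrt{\log K}\,\log\log (3K)}\Big(\frac KM\Big)^{2/3}\ \le\ \mathcal R(K,M)\ \le\ C\Big(\frac KM\Big)^{2/3}. \tag{1}
$$
Thus the rate $M^{-1}$ of a flat geometry is unattainable even at rank one. On the other hand, low rank always permits a rate faster than the usual slow rate $M^{-1/2}$, without any curvature, eigengap or uniqueness condition.

The paper makes three contributions. First, we prove the upper bound in (1) for an estimator that costs one Karcher mean computation (Theorem 3.3). Second, we show that the ordinary sample Karcher mean attains $M^{-2/3}$ up to logarithms at fixed rank (Theorem 3.5). Third, we prove the lower bound (Theorem 4.5).

Section 2 reviews the geometry. Sections 3 and 4 state the upper and lower bounds, and Section 5 concludes. All proofs are in the Appendix.

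### 1.1 Related work

**Bures–Wasserstein means.** The distance is treated by Dryden et al. (2009) and Bhatia et al. (2019), and at fixed rank by Massart and Absil (2020). Its Karcher mean is the Wasserstein barycenter of centered Gaussian measures (Agueh and Carlier, 2011). Kroshnin et al. (2021) prove concentration and limit theorems when the observations are nonsingular with positive probability. Santoro and Panaretos (2023) give asymptotic results for operators. The parametric rates of Chewi et al. (2020), Altschuler et al. (2021) and Le Gouic et al. (2023) require eigenvalues bounded away from zero. Maunu et al. (2023) study barycenters of rank-one matrices arising in a matrix recovery model. None of these works gives a rate that is uniform over laws on $\mathbb B(p,K)$.

**Techniques.** Theorem 3.3 uses leave-one-out stability (Bousquet and Elisseeff, 2002; Koren and Levy, 2015), with a local Hessian comparison in the spirit of Bach (2010). Its main new ingredient is the effective dimension bound of Lemma 3.2. Theorem 3.5 uses localized empirical processes. The lower bound combines Assouad's method with a matrix analogue of the induced matchings of Ruzsa and Szemerédi (1978), whose defining identity resembles the error detection condition of Knill and Laflamme (1997). The use of lattice points on a sphere is due to Behrend (1946). Hunter et al. (2026) study the related problem of isolating points by lines over finite fields.

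**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. For a function $g$, we put $Pg=\mathbb E g(B)$ and $P_Mg=M^{-1}\sum_m g(B_m)$.

## 2 The Bures–Wasserstein Geometry of PSD Matrices

For any factorizations $A=NN^\top$ and $B=XX^\top$, set
$$
\phi(A,B)=\|N^\top X\|_*=\operatorname{tr}(X^\top AX)^{1/2},\qquad d^2(A,B)=\operatorname{tr}A+\operatorname{tr}B-2\phi(A,B).
$$
The function $\phi$ does not depend on the factors. It is continuous, concave and nondecreasing in $A$, and $\phi(A,B)^2\le\operatorname{tr}A\operatorname{tr}B$. The function $\phi(A,I)=\operatorname{tr}A^{1/2}$ is strictly concave (Bhatia et al., 2019).

For a measure $\mu$ on $\mathbb B(p,K)$ of mass at most one, define
$$
f_\mu(A)=\operatorname{tr}A-2\int\phi(A,B)\,d\mu(B),\qquad V_\mu=-\min_{A\succeq0}f_\mu(A).
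$$
Then $\mathcal E_P=f_P+V_P$. The minimizer need not be unique. If $P$ is uniform on $\{e_1e_1^\top,e_2e_2^\top\}$, every $2\times2$ PSD matrix with diagonal $(1/4,1/4)$ is a Karcher mean. For this reason we measure error by the excess risk.

We next describe $\phi$ near $S^2$, where $S\succ0$. Let $G=(SBS)^{1/2}$. For symmetric $Z\succeq-I$ we have $\phi(S(I+Z)S,B)=\phi(I+Z,G^2)$, and hence
$$
2\phi(S(I+Z)S,B)=2\operatorname{tr}G+\operatorname{tr}(GZ)-D_G(Z), \tag{2}
$$
where $D_G(Z)=2\operatorname{tr}G+\operatorname{tr}(GZ)-2\operatorname{tr}(G(I+Z)G)^{1/2}$. If $(u_j,w_j)$ are the eigenpairs of $G$ with $u_j>0$, put
$$
H_G(Z)=\sum_{i,j}\frac{u_iu_j}{u_i+u_j}\,(w_i^\top Zw_j)^2 .
$$

**Lemma 2.1 (Quadratic Expansion).** *Let $G\succeq0$ and let $Z$ be symmetric.*

*(i) If $\|Z\|_2\le1/2$, then $\frac29H_G(Z)\le D_G(Z)\le2H_G(Z)$.*

*(ii) The map $G\mapsto H_G(Z)$ is concave and nondecreasing.*

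*(iii) If $P_\tau$ is the spectral projector of $G$ for $(\tau,\infty)$, then $\int_0^\infty\|P_\tau ZP_\tau\|_F^2\,d\tau\le2H_G(Z)$.*

## 3 Statistical Analysis of the Karcher Mean

### 3.1 An anchored Karcher mean

Our estimator adds one artificial observation and then subtracts its contribution from the square root of the mean.

> **Algorithm 1 (Anchored Karcher mean).**
> **Input:** $B_1,\dots,B_M$ and $K$.
> 1. Set $\lambda=16K^{1/6}(M+1)^{-2/3}$ and $B_0=(M+1)^2\lambda^2I$.
> 2. Compute the Karcher mean $S^2$ of $B_0,B_1,\dots,B_M$, with $S\succeq0$.
>
> **Output:** $\hat A=(S-\lambda I)^2$.

Step 2 minimizes $\Phi_\mu(A)=f_\mu(A)-2\lambda\operatorname{tr}A^{1/2}$ for $\mu=(M+1)^{-1}\sum_{m=1}^M\delta_{B_m}$. We first record the properties of such minimizers.

**Lemma 3.1.** *Let $\lambda>0$ and let $\mu$ have mass at most one on $\mathbb B(p,K)$. Then $\Phi_\mu$ has a unique minimizer $S^2$, and $S\succ0$. With $N=S-\lambda I$ and $G_B=(SBS)^{1/2}$, the following hold.*

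*(a) $S^2=\lambda S+\int G_B\,d\mu$.*

*(b) $N\succeq0$, $\|N\|_F\le1$ and $\operatorname{tr}N\le\sqrt K$.*

*(c) For all $B\in\mathbb B(p,K)$, $G_B\preceq S$ and $\phi(N^2,B)\ge\phi(S^2,B)-\lambda\sqrt K$.*

*(d) $f_\mu(N^2)\le-\|N\|_F^2$, and $\int\phi(S^2,B)\,d\mu=\|N\|_F^2+\lambda\operatorname{tr}N\ge V_\mu-\lambda\sqrt K$.*

Part (b) shows how the rank helps: it forces the eigenvalues of $N$ to decay, whatever the dimension. The next lemma turns this decay into a bound on the gradients, measured in the inverse Hessian norm.

**Lemma 3.2 (Effective Dimension).** *In Lemma 3.1, let $\mu=n^{-1}\sum_{m=1}^n\delta_{B_m}$ and $G_m=G_{B_m}$. Define*
$$
Q(Z)=\lambda H_S(Z)+\frac1n\sum_{m=1}^nH_{G_m}(Z),\qquad \|G\|_Q=\sup_{Q(Z)\le1}\operatorname{tr}(GZ).
$$
*Then $n^{-1}\sum_m\|G_m\|_Q^2\lesssim1+K^{3/4}\lambda^{-1/2}$.*

The curvature of the anchor alone would give order $\lambda^{-1}$. The improvement comes from using the curvature supplied by the data at every spectral scale.

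**Theorem 3.3 (Upper Bound).** *For all $p,K,M\ge1$ and every law $P$ on $\mathbb B(p,K)$, the output of Algorithm 1 satisfies*
$$
\mathbb E\,\mathcal E_P(\hat A)\le C(K/M)^{2/3}.
$$

Taking $P$ uniform on a finite list gives a guarantee for divide-and-conquer averaging.

**Corollary 3.4.** *Suppose that each of any number of machines holds an arbitrary matrix in $\mathbb B(p,K)$. Poll $\lceil CK\varepsilon^{-3/2}\rceil$ of them uniformly with replacement and run Algorithm 1. In expectation, the average squared distance from the output to all the matrices is within $\varepsilon$ of its minimum.*

### 3.2 The sample Karcher mean

At fixed rank, the anchor can be omitted at a logarithmic cost. It then appears only in the proof, where Lemma 3.1 is applied to the population.

**Theorem 3.5 (Sample Karcher Mean).** *Let $M\ge2$ and let $P$ be any law on $\mathbb B(p,K)$. With probability at least $1-1/M$, every minimizer $\tilde A\succeq0$ of $\sum_md^2(A,B_m)$ satisfies*
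$$
\mathcal E_P(\tilde A)\le C_K\,M^{-2/3}\log^7M,
$$
*where $C_K$ depends only on $K$ and is bounded by a polynomial in $K$.*

## 4 Minimax Lower Bounds

The exponent can be seen informally at rank one. Draw $B=xx^\top$ with $x=(e_a\pm e_b)/\sqrt2$, where the sign has a small bias depending on the pair $(a,b)$. A PSD matrix can fit about $p^2$ unrelated biases of size $p^{-1/2}$. Fitting them lowers the risk by about $p^{-2}$, and learning them takes about $p^3$ samples.

For higher rank, we need many matrices that can be read off independently on $K$-dimensional subspaces.

**Definition 4.1.** *A $(K,n,J)$-system consists of orthogonal $n\times n$ matrices $O_1,\dots,O_J$ and, for each $l\le J$, a random pair $(X_l,Y_l)$ of $n\times K$ matrices with orthonormal columns, such that for all $l,l'$,*
$$
X_l^\top O_{l'}Y_l=\delta_{ll'}I_K,\qquad \mathbb EX_lX_l^\top=\mathbb EY_lY_l^\top=\frac KnI_n .
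$$

Any nonempty subfamily of a system is again a system.

**Lemma 4.2 (Reduction).** *There is an absolute constant $C_0$ such that, if a $(K,n,J)$-system exists and $M\ge C_0J^2\log(en)$, then*
$$
\mathcal R(K,M)\ge c\,\frac Kn\Big(\frac J{\log(en)}\Big)^{1/3}M^{-2/3}.
$$

To match Theorem 3.3 we need $n=K^{1+o(1)}$ and $J=K^{2-o(1)}$. This is nearly extremal, because the $O_l$ are linearly independent. We obtain it from a very large set in which each point is isolated by very few linear equations.

**Lemma 4.3 (Isolated Points).** *Let $k\ge1$ and $q\ge4$ be integers, and let $j=\lceil\log_2\log_2q\rceil$. There is a set $\Lambda\subset\mathbb Z_q^{2k}$ with $|\Lambda|\ge q^{2k-2}(4k)^{-2k}$ that has the following property. For each $v\in\Lambda$ there are $w_1,\dots,w_j\in\mathbb Z_q^{2k}$ such that $v$ is the only $v'\in\Lambda$ with $\langle w_i,v'-v\rangle\equiv0\pmod q$ for all $i$.*

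**Lemma 4.4.** *In the notation of Lemma 4.3, a $(2q^k,\,2q^{k+j},\,|\Lambda|)$-system exists.*

**Theorem 4.5 (Lower Bound).** *For $1\le K\le M^{1/4}$,*
$$
\mathcal R(K,M)\ge c\,e^{-C\sqrt{\log K}\,\log\log(3K)}\,(K/M)^{2/3}.
$$

**Remark 4.6.** Since $\mathcal R$ is nondecreasing in $K$, we have $\mathcal R(K,M)\ge M^{-1/2-o(1)}$ for $K\ge M^{1/4}$. So for $K=\lceil M^\kappa\rceil$, a rate $M^{-1/2-\delta}$ with some $\delta>0$ is attainable if and only if $\kappa<1/4$.

## 5 Concluding Remarks

We have determined both exponents of the minimax excess risk for Karcher means of low-rank PSD matrices in the Bures–Wasserstein geometry. The bounds hold for all distributions and all dimensions.

Two gaps remain in the range $K\le M^{1/4}$. We do not know whether the factor $K^{o(1)}$ in (1) can be removed. We also do not know whether the unmodified Karcher mean has the optimal dependence on $K$, since the proof of Theorem 3.5 treats matrix entries one at a time.

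# APPENDIX

## A Proof of Lemma 2.1

(i) Let $U=\operatorname{diag}(u_j)$, $Z'=(w_i^\top Zw_j)_{ij}$, $E=UZ'U$ and $g(t)=\operatorname{tr}(U^2+tE)^{1/2}$. Then $g'(0)=\operatorname{tr}(GZ)/2$, so $D_G(Z)=-2\int_0^1(1-t)g''(t)\,dt$. The formula $x^{-1/2}=\pi^{-1}\int_0^\infty\sigma^{-1/2}(x+\sigma)^{-1}d\sigma$ gives
$$
-g''(t)=\frac1{2\pi}\int_0^\infty\sigma^{-1/2}\operatorname{tr}(R_tER_tE)\,d\sigma,\qquad R_t=(\sigma I+U^2+tE)^{-1}.
$$
At $t=0$ this equals $\frac12\sum_{i,j}E_{ij}^2/(u_iu_j(u_i+u_j))=H_G(Z)/2$. For $t\in[0,1]$ we have $\frac23R_0\preceq R_t\preceq2R_0$, and $\operatorname{tr}(RERE)$ is nondecreasing in $R\succeq0$. So $-g''(t)$ lies between $\frac29H_G(Z)$ and $2H_G(Z)$.

(ii) Minimizing entry by entry in an eigenbasis of $G$ shows that
$$
H_G(Z)=\min_{Y\in\mathbb R^{p\times p}}\big\{\|G^{1/2}Y\|_F^2+\|(Z-Y)G^{1/2}\|_F^2\big\}.
$$
This is a minimum of nondecreasing linear functions of $G$.

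(iii) The integral equals $\sum_{i,j}\min(u_i,u_j)(w_i^\top Zw_j)^2$, and $\min(u,u')\le2uu'/(u+u')$. ∎

## B Proof of Lemma 3.1

The function $\Phi_\mu$ is continuous, coercive and strictly convex, so it has a unique minimizer. If $A$ is singular, then $\Phi_\mu(A+tI)-\Phi_\mu(A)\le tp-2\lambda\sqrt t<0$ for small $t>0$. Hence $S\succ0$.

By (2) and Lemma 2.1(i), the derivative of $Z\mapsto\Phi_\mu(S(I+Z)S)$ at zero is $S^2-\lambda S-\int G_B\,d\mu$. This proves (a).

By (a), $SN=\int G_B\,d\mu\succeq0$. Since $S$ and $N$ commute, $N\succeq0$. Also $N=\int X_B\,d\mu$, where $X_B=S^{-1}G_B$ satisfies $X_BX_B^\top=B$. Thus $\|X_B\|_F\le1$ and $\|X_B\|_*\le\sqrt K$, which gives (b).

For (c), we have $G_B^2\preceq S^2$, so $G_B\preceq S$. Moreover, $\|SX_B\|_*\le\|NX_B\|_*+\lambda\sqrt K$.

For (d), integrate $\phi(N^2,B)\ge\operatorname{tr}(NX_B)$ to get $f_\mu(N^2)\le-\|N\|_F^2$. Taking traces in (a) gives the stated equality, and therefore
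$$
\Phi_\mu(S^2)=-\|N\|_F^2-2\lambda\operatorname{tr}N-\lambda^2p .
$$
For every $A\succeq0$, monotonicity of $\phi$ gives $\Phi_\mu((A^{1/2}+\lambda I)^2)\le f_\mu(A)-\lambda^2p$. Hence $V_\mu\le\|N\|_F^2+2\lambda\operatorname{tr}N$, and (b) finishes the proof. ∎

## C Proof of Lemma 3.2

Choose coordinates in which $S=\operatorname{diag}(s_a)$. The symmetric matrices have an $H_S$-orthonormal basis consisting of multiples $E$ of $e_ae_b^\top+e_be_a^\top$, $a\le b$. For symmetric $Y$ and symmetric weights $\omega_{ab}$,
$$
\sum_E\omega_{ab}\operatorname{tr}(YE)^2=\sum_{a,b}\omega_{ab}Y_{ab}^2\,(s_a^{-1}+s_b^{-1}). \tag{3}
$$
We repeatedly use $\operatorname{tr}(G_m^2S^{-2})=\operatorname{tr}B_m\le1$.

*Step 1: remove the light entries.* Call $(a,b)$ light if $\min(s_a,s_b)\le2\lambda$, and heavy otherwise. Split $Z=Z^{\rm l}+Z^{\rm h}$ accordingly. On light entries, $s_a^{-1}+s_b^{-1}\le4\lambda(s_a^{-2}+s_b^{-2})$. So (3) gives
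$$
\operatorname{tr}(G_mZ^{\rm l})^2\le8\lambda H_S(Z)\le8Q(Z).
$$
By Lemmas 2.1(ii) and 3.1(a),
$$
\frac1n\sum_mH_{G_m}(Z^{\rm l})\le H_{S^2}(Z^{\rm l})\le4\lambda H_S(Z^{\rm l}).
$$
It follows that $Q(Z^{\rm h})\le8Q(Z)$. Let $\mathcal Z$ be the space of symmetric matrices supported on heavy entries, with Hilbert norm $Q^{1/2}$. It now suffices to show $\|T\|_{\rm HS}^2\lesssim K^{3/4}\lambda^{-1/2}$ for
$$
T:\mathcal Z\to\mathbb R^n,\qquad TZ=\big(n^{-1/2}\operatorname{tr}(G_mZ)\big)_{m\le n}.
$$

*Step 2: decompose by scale.* Let $P_{m,\tau}$ be the spectral projector of $G_m$ for $(\tau,\infty)$. Its rank is at most $K$, and
$$
G_m=\int_0^\infty P_{m,\tau}\,d\tau,\qquad G_m^2=\int_0^\infty2\tau P_{m,\tau}\,d\tau .
$$
Diagonalize the compression of $S^{-2}$ to the range of $P_{m,\tau}$, with eigenvalues in decreasing order. They sum to at most $\tau^{-2}$, because $\tau^2P_{m,\tau}\preceq G_m^2$.

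For integers $0\le h\le\log_2K$, let $P_{m,\tau,h}$ project onto the eigenvectors with indices in $[2^h,2^{h+1})$. A unit vector $v$ in its range satisfies
$$
v^\top S^{-1}v\le(v^\top S^{-2}v)^{1/2}\le\tau^{-1}2^{-h/2}.
$$
Consequently,
$$
\operatorname{tr}(P_{m,\tau,h}S^{-1}P_{m,\tau,h}S^{-2})\le\tau^{-1}2^{-h/2}\operatorname{tr}(P_{m,\tau}S^{-2}). \tag{4}
$$

Fix $h$. For $i\in\mathbb Z$, put $\kappa_i=2^{i+h}$ and
$$
(T_iZ)_m=n^{-1/2}\int_{2^i}^{2^{i+1}}\operatorname{tr}(P_{m,\tau,h}Z)\,d\tau .
$$
The series $T^{(h)}=\sum_iT_i$ converges absolutely, and $T=\sum_hT^{(h)}$. Since $P_{m,\tau,h}$ has rank at most $2^h$, Cauchy–Schwarz and Lemma 2.1(iii) give
$$
\sum_i\kappa_i^{-1}|T_iZ|^2\le2Q(Z). \tag{5}
$$

For a heavy basis element $E$, let $c_E^2=\sum_i\kappa_i|T_iE|^2$. By Cauchy–Schwarz,
$$
c_E^2\le\frac{2^h}n\sum_m\int_0^\infty\tau^2\operatorname{tr}(P_{m,\tau,h}E)^2\,d\tau .
$$
Applying (3) with $\omega_{ab}=(s_as_b)^{-1}$, and then (4), we obtain
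$$
\sum_E\frac{c_E^2}{s_as_b}\le\frac{2^{h/2}}n\sum_m\int_0^\infty2\tau\operatorname{tr}(P_{m,\tau}S^{-2})\,d\tau\le2^{h/2}.
$$
The $s_a$ exceeding $2\lambda$ sum to at most $2\operatorname{tr}N\le2\sqrt K$. Another use of Cauchy–Schwarz yields
$$
\sum_Ec_E\le2\sqrt K\,2^{h/4}. \tag{6}
$$

*Step 3: balance the data against the anchor.* Put $k_E=c_E/\sqrt\lambda$. Let $\Pi_i$ be the orthogonal projector of $\mathbb R^n$ onto $\operatorname{span}\{T_iE:\kappa_i\le k_E\}$, and write
$$
T^{(h)}=\sum_i\Pi_iT_i+\sum_i(I-\Pi_i)T_i .
$$
The first sum is the composition of $Z\mapsto(\kappa_i^{-1/2}T_iZ)_i$ with $(x_i)_i\mapsto\sum_i\kappa_i^{1/2}\Pi_ix_i$. The former map has norm at most $\sqrt2$ by (5). So the squared Hilbert–Schmidt norm of the first sum is at most
$$
2\sum_i\kappa_i\operatorname{rank}\Pi_i\le4\sum_Ek_E=4\lambda^{-1/2}\sum_Ec_E .
$$
Since $Q\ge\lambda H_S$, that of the second sum is at most
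$$
\frac1\lambda\sum_E\Big(\sum_{i:\,\kappa_i>k_E}|T_iE|\Big)^2\le\frac1\lambda\sum_{E:\,c_E>0}\frac{2c_E^2}{k_E}=2\lambda^{-1/2}\sum_Ec_E .
$$
By (6), $\|T^{(h)}\|_{\rm HS}\lesssim\lambda^{-1/4}K^{1/4}2^{h/8}$. Summing over $h\le\log_2K$ gives $\|T\|_{\rm HS}\lesssim\lambda^{-1/4}K^{3/8}$. ∎

## D Proof of Theorem 3.3

By Lemma 3.1(b), $\mathcal E_P(\hat A)\le2$. This settles the case $\lambda>1$, so assume $\lambda\le1$. Put $n=M+1$, and note that $n\lambda\ge n\lambda^{3/2}\ge64$.

Draw $B_1,\dots,B_n$ independently from $P$, and use the notation of Lemma 3.2. Let $\mu_m=\mu-\delta_{B_m}/n$. Let $S_m^2$ minimize $\Phi_{\mu_m}$, and put $N_m=S_m-\lambda I$. Then $N_m^2$ has the law of $\hat A$ and is independent of $B_m$.

*Step 1: stability.* By (2) and Lemma 3.1(a),
$$
\Phi_{\mu_m}(S(I+Z)S)-\Phi_{\mu_m}(S^2)=\lambda D_S(Z)+\frac1n\sum_{l\ne m}D_{G_l}(Z)+\frac1n\operatorname{tr}(G_mZ).
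$$
Lemmas 2.1(ii) and 3.1(c) give $H_{G_m}/n\le H_S/n\le\lambda H_S$. By Lemma 2.1(i), for $\|Z\|_2\le1/2$ the displayed quantity is therefore at least
$$
Q(Z)/9-\|G_m\|_Q\,Q(Z)^{1/2}/n. \tag{7}
$$

Since $\lambda I\preceq S\preceq2I$, identity (3) gives $\|G_m\|_Q^2\le2\operatorname{tr}(B_mS)/\lambda\le4/\lambda$. Also $Q(Z)\ge\lambda^2\|Z\|_F^2/2$. As $n\lambda^{3/2}>18\sqrt8$, expression (7) is positive whenever $\|Z\|_2=1/2$.

By convexity, $S_m^2=S(I+Z_m)S$ with $\|Z_m\|_2<1/2$. Then (7) is nonpositive at $Z_m$, so $Q(Z_m)^{1/2}\le9\|G_m\|_Q/n$. Using (2) and $H_{G_m}\le nQ$, we get
$$
2\phi(S^2,B_m)-2\phi(S_m^2,B_m)=-\operatorname{tr}(G_mZ_m)+D_{G_m}(Z_m)\le171\,\|G_m\|_Q^2/n. \tag{8}
$$

*Step 2: the risk.* By Lemma 3.1(d), $\|N_m\|_F^2\le V_{\mu_m}\le V_\mu$. Combining this with Lemma 3.1(c), (8) and Lemma 3.1(d) for $\mu$ gives
$$
\frac1n\sum_m\big[\|N_m\|_F^2-2\phi(N_m^2,B_m)\big]\le-V_\mu+4\lambda\sqrt K+\frac{171}{n^2}\sum_m\|G_m\|_Q^2 .
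$$
The left side has expectation $\mathbb Ef_P(\hat A)$. Also $\mathbb E(-V_\mu)\le-V_P$, because $\mathbb Ef_\mu=f_P$. By Lemma 3.2,
$$
\mathbb E\,\mathcal E_P(\hat A)\lesssim\lambda\sqrt K+\frac{1+K^{3/4}\lambda^{-1/2}}n\lesssim(K/M)^{2/3}.\qquad∎
$$

## E Proof of Theorem 3.5

In this section, implied constants may depend polynomially on $K$. Let $L=C'_K\log M$, where $C'_K\ge2$ is chosen at the end and does not enter the implied constants. Put
$$
\lambda=L^6M^{-2/3},\qquad r=L\lambda,\qquad\text{so that }M\lambda^{3/2}=L^9 .
$$
Since $f_{P_M}(\tilde A)\le0$, we have $\operatorname{tr}\tilde A\le4$ and $\mathcal E_P(\tilde A)\le5$. We may thus assume $r\le1$. We will show that $\mathcal E_P(\tilde A)\le r$.

*Step 1: localization.* Apply Lemma 3.1 to $\mu=P$. Write $G_B=\sum_{j\le K}u_jw_jw_j^\top$ and put $y_j=u_jS^{-1}w_j$. Terms involving an index with $u_j=0$ are read as zero. Then
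$$
B=\sum_jy_jy_j^\top,\qquad|y_j|\le1,\qquad|Sy_j|=u_j,\qquad\mathbb E\sum_j\frac{y_jy_j^\top}{u_j}=I-\lambda S^{-1}. \tag{9}
$$
For $A\succeq0$, define the following functions of $B$:
$$
a_j=(y_j^\top Ay_j)^{1/2},\qquad\Delta=\sum_j\frac{(a_j-u_j)^2}{u_j},\qquad\Gamma=\sum_ja_j-\phi(A,B)\ge0 .
$$
Let $\bar u=\sum_ju_j=\phi(S^2,B)$. By (9),
$$
\Psi(A):=f_P(A)+P\bar u=\lambda\operatorname{tr}(S^{-1}A)+P\Delta+2P\Gamma,
$$
$$
\hat\Psi(A):=f_{P_M}(A)+2P_M\bar u-P\bar u=\lambda\operatorname{tr}(S^{-1}A)+P\Delta+2P_M\Gamma-2(P_M-P)\sum_j(a_j-u_j).
$$
Both functions are convex. Since $\Psi\ge0$, we have $\mathcal E_P\le\Psi$. Lemma 3.1(c) and (d) give $\Psi(N^2)\le\lambda\sqrt K$ and $\hat\Psi(N^2)\le2\lambda\sqrt K$.

Take $L>\sqrt K$. If a sample Karcher mean has $\Psi(\tilde A)>r$, then the segment from $N^2$ to $\tilde A$ contains a point with $\Psi=r$ and $\hat\Psi\le2\lambda\sqrt K$. So it suffices to prove that, with probability at least $1-1/M$,
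$$
\Psi(A)\lesssim\max\{\hat\Psi(A),0\}+\lambda\qquad\text{for all }A\in\mathcal A:=\{A\succeq0:\Psi(A)\le r\}. \tag{10}
$$
Indeed, that point would give $L\lambda\lesssim\lambda$, which is false for a large enough $C'_K$.

On $\mathcal A$ we have $\operatorname{tr}(S^{-1}A)\le L$, $\operatorname{tr}A\le2L$ and $a_j,u_j\le2\sqrt L$. Call $\alpha=2\lambda,4\lambda,\dots$ the *levels*, stopping at the first one that is at least $2\sqrt L$. There are $O(\log M)$ levels.

*Step 2: a uniform bound at one level.* Fix $i,j\le K$ and a level $\alpha$. Put $\beta=\max(u_i,u_j,\alpha)$ and $\ell_A(B)=y_i^\top Ay_j/\beta$. Suppose that $\psi(B,x)$ is $4$-Lipschitz in $x$, that $|\psi|\le\alpha$, and that $P\psi(\cdot,\ell_A)^2\lesssim\alpha r$ on $\mathcal A$. We claim that, with probability at least $1-e^{-L}$,
$$
\sup_{A\in\mathcal A}|(P_M-P)\psi(\cdot,\ell_A)|\lesssim\lambda/L. \tag{11}
$$

Let $\sigma_k=2^{k+1}\lambda$. Let $\Pi_0$ be the spectral projector of $S$ for $[\lambda,2\lambda]$, and let $\Pi_k$ be that for $(\sigma_k/2,\sigma_k]$ when $k\ge1$. Only $O(L)$ indices occur. Lemma 3.1(b) gives $\operatorname{rank}\Pi_k\le4\sqrt K/\sigma_k$ for $k\ge1$.

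Call $(k,k')$ *large* if $k,k'\ge1$ and $\sigma_k\sigma_{k'}\ge\alpha\sqrt\lambda$. Write $A=A^\sharp+A^\flat$, where $A^\sharp=\sum_{\rm large}\Pi_kA\Pi_{k'}$. The matrices $A^\sharp$ lie in a fixed space of dimension
$$
\nu\lesssim L^2/(\alpha\sqrt\lambda).
$$

For a pair that is not large, let $Y=\sqrt{\sigma_k\sigma_{k'}}\,\Pi_ky_iy_j^\top\Pi_{k'}/\beta$. Let $\sigma_-\le\sigma_+$ be the numbers $\sigma_k,\sigma_{k'}$ in increasing order. By (9), $|\Pi_ky_i|\le\min(1,2u_i/\sigma_k)$, so $\|Y\|_F^2\le4\sigma_-/\sigma_+$. Since $\beta^2\ge\alpha\max(u_i,u_j)$, the last identity in (9) shows that $\|\mathbb EYY^\top\|_2$ and $\|\mathbb EY^\top Y\|_2$ are at most
$$
\min\{\sigma_-\sigma_+/\alpha,\ 4\sigma_-/\sigma_+\}\le4\sqrt\lambda .
$$
The last inequality follows from the first term if $k,k'\ge1$. Otherwise $\sigma_-=2\lambda$, and it follows from the geometric mean $2\sigma_-/\sqrt\alpha$ of the two terms.

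On $\mathcal A$ we also have
$$
\|\Pi_kA\Pi_{k'}\|_*\le(\operatorname{tr}(\Pi_kA)\operatorname{tr}(\Pi_{k'}A))^{1/2}\le L\sqrt{\sigma_k\sigma_{k'}}.
$$
Let $\varepsilon_m$ be independent uniform signs. Trace duality and Lemma J.3, summed over $O(L^2)$ pairs, give
$$
\mathbb E\sup_{A\in\mathcal A}\frac1M\sum_m\varepsilon_m\ell_{A^\flat}(B_m)\lesssim L^3\Big(\lambda^{1/4}\sqrt{L/M}+L/M\Big)\lesssim\lambda/L. \tag{12}
$$

Since $\|A^\sharp\|_F\le2L$, the matrices $A^\sharp$ have an $M^{-2}$-net in Frobenius norm with log-cardinality $O(\nu L)$. Partition $\mathcal A$ according to the nearest net point. Replacing $A^\sharp$ by that point changes $\ell_A$ by at most $M^{-2}/\lambda\le1/M\le\lambda/L$.

By Lemma J.1 and (12), on each cell the expected supremum of $\pm(P_M-P)\psi(\cdot,\ell_A)$ is $\lesssim\lambda/L$. Apply Lemma J.2 to each cell and sign, with $x=C(\nu+1)L$. Here $\alpha x/M\lesssim\lambda L^{-6}$, so
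$$
\sqrt{\alpha rx/M}+\alpha x/M\lesssim\lambda/L.
$$
A union bound proves (11).

*Step 3: the diagonal terms.* Fix $j$ and drop it from the notation. Let $g=\max(a,u/4)-u$. Then
$$
0\le g-(a-u)\le(a-u)^2/(4u).
$$
Let $\pi_\alpha$ be the nearest-point map onto $[\alpha/2,\alpha]$, and let $g_\alpha=\pi_\alpha(\max(a,u/4))-\pi_\alpha(u)$. Then $|g-\sum_\alpha g_\alpha|\le\lambda$, where the sum is over levels.

Each $g_\alpha$ is bounded by $\alpha$ and vanishes unless $u<4\alpha$. It is a $4$-Lipschitz function of $a^2/\max(u,\alpha)$, which we extend as a constant to negative arguments. It also satisfies $g_\alpha^2\le4\alpha(a-u)^2/u$. So (11) applies. Summing over levels and over $j$, we obtain, uniformly on $\mathcal A$,
$$
\hat\Psi(A)\ge\lambda\operatorname{tr}(S^{-1}A)+\tfrac12P\Delta+2P_M\Gamma-O(\lambda). \tag{13}
$$

*Step 4: comparing $\Gamma$ with scalar functions.* Let $b_j=A^{1/2}y_j$, so that $\Gamma=\sum_j|b_j|-\|(b_1,\dots,b_K)\|_*$. For $i\ne j$, let $c_{ij}$ be the cosine of the angle between $b_i$ and $b_j$. Put $\chi_{ij}=\min(a_i,a_j)c_{ij}^2$, read as zero if either vector vanishes. We claim that
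$$
\tfrac14\max_{i\ne j}\chi_{ij}\le\Gamma\lesssim\sum_{i\ne j}\chi_{ij}. \tag{14}
$$
The first inequality follows from the triangle inequality and the identity
$$
\|(b_i,b_j)\|_*^2=a_i^2+a_j^2+2a_ia_j(1-c_{ij}^2)^{1/2}.
$$

For the second, discard zero vectors and order the rest by decreasing norm. Let $\rho_j$ be the length of the projection of $b_j/a_j$ onto the span of its predecessors. Gram–Schmidt orthogonalization bounds the nuclear norm below by $\sum_ja_j(1-\rho_j^2)^{1/2}$, so $\Gamma\le\sum_ja_j\rho_j^2$. For each $j$ there are two cases.

- If $|c_{ii'}|\le1/(2K)$ for all $i<i'<j$, the normalized predecessors have Gram matrix $\succeq I/2$. Then $a_j\rho_j^2\le2\sum_{i<j}\chi_{ij}$.
- Otherwise, $a_j\rho_j^2\le a_j\le4K^2\chi_{ii'}$ for some $i<i'<j$.

This proves (14).

For all $i,j$, including $i=j$, define
$$
z_{ij}=\frac{y_i^\top Ay_j}{u_iu_j}-\delta_{ij},\qquad\psi_{ij}=\min(u_i,u_j)\min(z_{ij}^2,1).
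$$
Let $i\ne j$. If $|z_{ii}|,|z_{jj}|\le1/2$, then $\chi_{ij}$ and $\psi_{ij}$ agree up to an absolute factor. If $|z_{ii}|>1/2$, then $\psi_{ij}\le u_i\le4\psi_{ii}$ and $\chi_{ij}\le a_i\lesssim(a_i-u_i)^2/u_i$. The case $|z_{jj}|>1/2$ is symmetric. Together with (14) and $\psi_{jj}\le9(a_j-u_j)^2/u_j$, this gives
$$
\Gamma\lesssim\Delta+\sum_{i\ne j}\psi_{ij},\qquad\sum_{i\ne j}\psi_{ij}\lesssim\Gamma+\sum_j\psi_{jj},\qquad\sum_j\psi_{jj}\lesssim\Delta. \tag{15}
$$

*Step 5: conclusion.* By (15), $P\psi_{ij}\lesssim r$ on $\mathcal A$. So for each level $\alpha$, the function
$$
\psi_{ij}\,\mathbf 1\{\alpha/2<\min(u_i,u_j)\le\alpha\}
$$
meets the hypotheses of Step 2. The remaining part of $\psi_{ij}$ is at most $\lambda$. Thus $|(P_M-P)\psi_{ij}|\lesssim\lambda$ uniformly on $\mathcal A$. Using (15) again,
$$
P\Gamma\lesssim P\Delta+P_M\sum_{i\ne j}\psi_{ij}+\lambda\lesssim P\Delta+P_M\Gamma+P_M\sum_j\psi_{jj}+\lambda\lesssim P\Delta+P_M\Gamma+\lambda .
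$$
With (13), this proves (10). We used (11) $O(\log M)$ times, so the total failure probability is at most $1/M$ for large $C'_K$. All requirements on $C'_K$ are polynomial in $K$. ∎

## F Proof of Lemma 4.2

Set
$$
s=\Big\lfloor\Big(\frac M{C_0J^2\log(en)}\Big)^{1/3}\Big\rfloor\ge1,\qquad p=2ns,\qquad t=\frac Kp,\qquad\gamma^2=\frac{Js^2}{8M}.
$$
We take $C_0\ge1$, so that $\gamma\le1/2$. Let $\mathcal I=[J]\times[s]\times[s]$.

*Step 1: the distributions.* For $\theta\in\{\pm1\}^{\mathcal I}$, define $P_\theta$ as follows. Draw $\iota=(l,a,b)$ uniformly from $\mathcal I$. Then draw $(X_l,Y_l)$ and, independently, a sign $\sigma$ with mean $\gamma\theta_\iota$. Output
$$
B=\frac{UU^\top}K,\qquad U=\frac1{\sqrt2}\begin{pmatrix}X_l\otimes e_a\\ \sigma\,Y_l\otimes e_b\end{pmatrix}.
$$
The columns of $U$ are orthonormal, so $B\in\mathbb B(p,K)$. Let $\mathbb E_0$ denote expectation when $\sigma$ is unbiased. Then $\mathbb E_0UU^\top=tI$.

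*Step 2: the excess risk.* For $A\succeq0$, let $\xi=(\operatorname{tr}U^\top AU)^{1/2}$. Then $\operatorname{tr}A=\mathbb E_0\xi^2/t$. Also $\phi(A,B)\le\xi$, with equality when $U^\top AU$ is a multiple of the identity. Hence
$$
f_{P_\theta}(A)\ge t^{-1}\,\mathbb E_0\big(\xi-t(1+\gamma\sigma\theta_\iota)\big)^2-t(1+\gamma^2). \tag{16}
$$

Let $W=\sum_{l,a,b}\theta_{lab}\,O_l\otimes e_ae_b^\top$, and call $\theta$ good if $2\gamma\|W\|_2\le1$. For good $\theta$, the matrix
$$
A_\theta=\frac{t^2}K\begin{pmatrix}(1+\gamma^2)I&2\gamma W\\2\gamma W^\top&(1+\gamma^2)I\end{pmatrix}
$$
is PSD. By Definition 4.1, $U^\top A_\theta U=K^{-1}t^2(1+\gamma\sigma\theta_\iota)^2I_K$. Thus $\min f_{P_\theta}=-t(1+\gamma^2)$.

Let $\hat\theta_\iota(A)\in\{\pm1\}$ be the sign of $\mathbb E_0[\sigma\xi\mid\iota]$. For good $\theta$, (16) and Jensen's inequality give
$$
\mathcal E_{P_\theta}(A)\ge\frac1{t|\mathcal I|}\sum_\iota\big(\mathbb E_0[\sigma\xi\mid\iota]-t\gamma\theta_\iota\big)^2\ge t\gamma^2\,\frac{\#\{\iota:\hat\theta_\iota(A)\ne\theta_\iota\}}{|\mathcal I|}. \tag{17}
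$$

*Step 3: most $\theta$ are good.* Let $\theta$ be uniform, and let $\Theta$ be the $s\times s$ matrix with entries $\sum_l\theta_{lab}$. Expand $\mathbb E\operatorname{tr}(WW^\top)^k$. Each term is a product of three factors:

- an expected monomial in $\theta$, which is $0$ or $1$;
- a trace of a product of matrix units, which is $0$ or $1$;
- the trace of an orthogonal $n\times n$ matrix, which is at most $n$.

Therefore, by Lemma J.4,
$$
\mathbb E\|W\|_2^{2k}\le n\,\mathbb E\operatorname{tr}(\Theta\Theta^\top)^k\le ns\,(CJ(s+k))^k .
$$
Take $k=\lceil s+\log n\rceil$. By Markov's inequality, $\|W\|_2^2\le CJs\log(en)$ with probability at least $7/8$. Since $\gamma^2Js\log(en)\le1/(8C_0)$, a large $C_0$ makes all these $\theta$ good.

*Step 4: testing.* Suppose $\theta$ and $\theta'$ differ in one coordinate. Even if $(\iota,X_l,Y_l,\sigma)$ is revealed, the Kullback–Leibler divergence between the laws of $M$ samples is at most
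$$
\frac M{|\mathcal I|}\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4M\gamma^2}{|\mathcal I|}=\frac12 .
$$
By Pinsker's inequality, under the uniform prior every estimator of $\theta_\iota$ errs with probability at least $1/4$. The fraction in (17) thus has mean at least $1/4$. At most $1/8$ of this comes from $\theta$ that are not good. Hence
$$
\mathcal R(K,M)\ge\frac{t\gamma^2}8=\frac{KJs}{128\,nM},
$$
and the choice of $s$ gives the lemma. ∎

## G Proof of Lemma 4.3

Put $\nu=2k$. The grid $\{0,\dots,\lfloor q/(2\nu)\rfloor\}^\nu$ has at least $(q/(2\nu))^\nu$ points, which are distinct modulo $q$. Their squared norms take at most $q^2$ values. Let $\Lambda$ be a largest subset with a common norm. It has the required size.

Define $\sigma_i=(q/\nu)2^{-2^i}$. Then $\sigma_0=q/(2\nu)$ and $\sigma_i=\nu\sigma_{i-1}^2/q$. Given $v\in\Lambda$, let $w_i$ be an integer vector nearest to $v/\sigma_i$. Thus
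$$
v=\sigma_iw_i+r_i,\qquad|r_i|\le\sigma_i\sqrt\nu/2 .
$$

Let $v'\in\Lambda$ satisfy the congruences, and put $h=v'-v$. We show by induction that $|h|\le\sigma_i\sqrt\nu$ for $0\le i\le j$. The case $i=0$ follows from the size of the grid.

Since $|v'|=|v|$, we have $\langle v,h\rangle=-|h|^2/2$. So
$$
\sigma_i\langle w_i,h\rangle=-|h|^2/2-\langle r_i,h\rangle. \tag{18}
$$
If $|h|\le\sigma_{i-1}\sqrt\nu$, then (18) gives
$$
|\langle w_i,h\rangle|\le\frac{\nu\sigma_{i-1}^2}{2\sigma_i}+\frac{\nu\sigma_{i-1}}2\le\frac q2+\frac q4<q .
$$
The congruence therefore forces $\langle w_i,h\rangle=0$ in $\mathbb Z$. Now (18) yields $|h|\le2|r_i|\le\sigma_i\sqrt\nu$, which completes the induction.

Finally, $2^{2^j}\ge q$, so $|h|\le\nu^{-1/2}<1$ and $h=0$. ∎

## H Proof of Lemma 4.4

Let $\omega=e^{2\pi\mathrm i/q}$. For $v=(x,\xi)\in\mathbb Z_q^k\times\mathbb Z_q^k$, define the Weyl unitary on $\mathbb C^{q^k}$ by $W_ve_z=\omega^{\langle\xi,z\rangle}e_{z+x}$. Then
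$$
W_vW_{v'}=\omega^{\langle\xi,x'\rangle-\langle\xi',x\rangle}W_{v'}W_v .
$$
So for each $w\in\mathbb Z_q^{2k}$ there is a unitary $V_w$ with $V_w^*W_vV_w=\omega^{\langle w,v\rangle}W_v$ for all $v$.

For $v\in\Lambda$, put $O_v=I_{q^j}\otimes W_v$ and take $w_1,\dots,w_j$ from Lemma 4.3. For $c\in\mathbb Z_q^j$, let $w(c)=\sum_ic_iw_i$, and let $\zeta_c$ be independent uniform signs. Define $X_v$ and $Y_v$ by stacking $q^j$ blocks:
$$
X_v=q^{-j/2}\big(\zeta_cV_{w(c)}W_v\big)_c,\qquad Y_v=q^{-j/2}\big(\zeta_c\,\omega^{-\langle w(c),v\rangle}V_{w(c)}\big)_c .
$$
Both have orthonormal columns, and $\mathbb EX_vX_v^*=\mathbb EY_vY_v^*=q^{-j}I$. For $v'\in\Lambda$,
$$
X_v^*O_{v'}Y_v=\Big(q^{-j}\sum_c\omega^{\langle w(c),v'-v\rangle}\Big)W_v^*W_{v'} .
$$
The scalar is one if all $\langle w_i,v'-v\rangle$ vanish modulo $q$, and zero otherwise. By Lemma 4.3, the product equals $\delta_{vv'}I$.

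Finally, replace each complex matrix $F_1+\mathrm iF_2$ by $\left(\begin{smallmatrix}F_1&-F_2\\F_2&F_1\end{smallmatrix}\right)$. This preserves products and adjoints and doubles the dimensions. ∎

## I Proof of Theorem 4.5

The risk $\mathcal R(K,M)$ is nondecreasing in $K$ and nonincreasing in $M$. The trivial $(1,1,1)$-system and Lemma 4.2 therefore give $\mathcal R(K,M)\ge cM^{-2/3}$ for all $K$ and $M$. So we may assume that $K$ exceeds a large absolute constant.

Let $\eta=\sqrt{\log K}\log\log K$, $k=\lceil\sqrt{\log K}\rceil$ and $q=\lfloor(K/2)^{1/k}\rfloor\ge4$. Then
$$
2^{-k}K\le2q^k\le K,\qquad\log q\le\sqrt{\log K},\qquad j\lesssim\log\log K .
$$
Lemma 4.4 gives a $(K_0,n,J)$-system with
$$
K_0\le K,\qquad K_0/n=q^{-j}\ge e^{-C\eta},\qquad J\ge K^2e^{-C\eta}.
$$
If $J$ exceeds $\lfloor K^2/\sqrt{C_0\log(en)}\rfloor$, pass to a subfamily of that size. The lower bound on $J$ persists with a larger $C$. Now $C_0J^2\log(en)\le K^4\le M$, and Lemma 4.2 gives
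$$
\mathcal R(K,M)\ge\mathcal R(K_0,M)\ge c\,e^{-C\eta}(K/M)^{2/3}.\qquad∎
$$

## J Auxiliary Lemmas

The following results are standard. Function classes are separable, and the $\varepsilon_m$ are independent uniform signs.

**Lemma J.1 (Symmetrization and contraction; Meir and Zhang, 2003).** *If $\psi$ is bounded and $\psi(B,\cdot)$ is $b$-Lipschitz for every $B$, then for any class $\mathcal G$,*
$$
\mathbb E\sup_{g\in\mathcal G}(P_M-P)\psi(\cdot,g)\le2b\,\mathbb E\sup_{g\in\mathcal G}\frac1M\sum_m\varepsilon_mg(B_m).
$$

**Lemma J.2 (Bousquet, 2002).** *Suppose $|g|\le\alpha$ and $Pg^2\le v$ for all $g\in\mathcal G$, and let $\Xi=\sup_{g\in\mathcal G}(P_M-P)g$. With probability at least $1-e^{-x}$,*
$$
\Xi\le2\,\mathbb E\,\Xi+C\sqrt{vx/M}+C\alpha x/M .
$$

**Lemma J.3 (Intrinsic matrix Bernstein; Tropp, 2015, Corollary 7.3.2).** *Let $M\ge2$, and let $Y_1,\dots,Y_M$ be i.i.d. matrices of any size. Suppose $\|Y_1\|_F\le2$ and $\max\{\|\mathbb EY_1Y_1^\top\|_2,\|\mathbb EY_1^\top Y_1\|_2\}\le v$, where $v\ge1/M$. Then*
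$$
\mathbb E\Big\|\sum_m\varepsilon_mY_m\Big\|_2\le C\big(\sqrt{Mv\log M}+\log M\big).
$$

To obtain this form, add a rank-one projector to one of the two variance bounds in the cited result. The variance parameter is then between $1$ and $2Mv$, and the intrinsic dimension is at most $8M+1$.

**Lemma J.4 (Vershynin, 2018, Theorem 4.4.5, integrated).** *If the entries of an $s\times s$ matrix $\Theta$ are independent, and each is a sum of $J$ independent uniform signs, then $\mathbb E\|\Theta\|_2^{2k}\le(CJ(s+k))^k$ for all integers $k\ge1$.*
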